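# A moment approach to the delivery man problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Eijl's formulation of the delivery man problem compares the mean arrival time and the mean departure time at each customer. The pseudo-polynomial time-indexed formulation compares the two distributions. We ask how many moments are needed to get from one to the other. For $n$ customers and horizon $T$, we show that $\Theta(\varepsilon^{-1}\log n)$ moments are sufficient, and in the worst case necessary, to satisfy the time-indexed constraints with tolerance $n^{-2}$ after the time windows are widened by $\varepsilon T$. For the problem without deadlines we give an explicit linear relaxation with $\tilde O(n^2/\varepsilon)$ variables. Up to a factor $1+\varepsilon$ and an additive $\varepsilon$, it is at least as strong as the time-indexed relaxation with a sufficiently long horizon.

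## 1 Introduction

The subject of this paper is the trade-off between size and strength in linear relaxations of the delivery man problem (DMP). A delivery man leaves a depot at time 0 and visits $n$ customers, and the sum of the times at which they are served is to be minimized. In the version with time windows (DMPTW), every customer also has a release date and a deadline. Both problems model a single machine with sequence-dependent processing times.

Van Eijl [4] gave a formulation with two variables per arc and strengthened it by inequalities modeled on those of Queyranne [13]. The experiments in [4] left large gaps. At the other extreme lies the time-indexed formulation (see e.g. Pessoa et al. [11]), which has a variable for every arc and every departure time up to a horizon $T$. Small flow formulations are known to arise from layered ones by aggregation [7, 9]. Here the aggregation has a simple meaning. A fractional solution gives each customer a distribution of arrival times and one of departure times, and van Eijl's model retains only their means. We ask what is gained by retaining the first $d$ moments.

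We determine the rate of convergence up to a constant factor. With $d=O(\varepsilon^{-1}\log(1/\delta))$, every solution satisfies the time-indexed constraints with tolerance $\delta$ once all windows are widened by $\varepsilon T$ (Theorem 5). Thus $O(\varepsilon^{-1}\log n)$ moments force all but $1/n$ of the flow from the depot onto walks that respect the widened windows. With a small enough constant times $\varepsilon^{-1}\log n$ moments, there may be no such flow at all (Theorem 7). The instances showing this do not satisfy the triangle inequality.

We then construct an explicit linear program that achieves the same widening and tolerance with $O(\varepsilon^{-1}\log(1/\delta))$ variables per arc. An extra factor $\log T$ makes the error in time relative instead of additive (Theorem 9). Without deadlines the tolerance can be removed. This gives a valid lower bound $Z$ with
$$Z_{TI}\le(1+\varepsilon)(Z+\varepsilon),$$
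where $Z_{TI}$ is the time-indexed bound with four times the usual horizon (Theorem 10). The program has $\tilde O(n^2/\varepsilon)$ variables and $\tilde O(n/\varepsilon)$ rows, where $\tilde O$ hides factors polylogarithmic in $n$, $1/\varepsilon$ and the data. The result allows arbitrary nonnegative integer travel times, release dates and weights. It remains true when inequalities for the traveling salesman problem (TSP) are added to both models.

The usual way to shrink a time-indexed model is to round time, as in the bucket formulation of Dash et al. [3] and the dynamic discretization of Boland et al. [2]. Rounding may lose one bucket per arc, so the usual analysis needs at least $n/\varepsilon$ layers, that is, $n^3/\varepsilon$ variables. The condensed networks of Fleischer and Skutella [6] have $O(n/\varepsilon^2)$ layers. For the unweighted DMP without windows, the formulation of Picard and Queyranne [12] is at least as strong as the time-indexed one and has $\Theta(n^3)$ variables. Ashvinkumar [1] recently removed the factor $n$ from the time needed for a bicriteria approximation of a delay-constrained shortest path. That problem has nonnegative costs, whereas dualizing the degree constraints of the DMP produces costs of both signs. We know of no earlier formulation with our guarantees and polylogarithmically many variables per arc.

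Testing conservation laws against polynomials is a standard device in dynamic programming [16] and optimal control [10]. Our analytic tools are also classical: kernels of Jackson type, extremal polynomials [5, 14], and cardinal B-splines [15]. They are effective here because smoothing commutes with a shift in time, so that errors do not add up along a route.

Section 2 states the two formulations and compares them. Section 3 analyzes the moment relaxations, and Section 4 presents the compact linear program.

## 2 Problem formulation

Let $V=\{1,\dots,n\}$, $n\ge2$, be the set of customers and let $0$ be the depot. Each ordered pair $(i,j)$ of distinct nodes is an arc with an integer travel time $p_{ij}\ge0$. Node $i$ has a window $[e_i,l_i]$ with nonnegative integer endpoints, where $e_0=l_0=0$. A *tour* is a Hamiltonian cycle with integer departure times $t_i\in[e_i,l_i]$ such that $t_i+p_{ij}\le t_j$ on each of its arcs with $j\ne0$. A *route* is defined in the same way, except that it may omit customers or visit them repeatedly. The *horizon* is an integer $T\ge2$ with $l_i+p_{ij}\le T$ for all arcs.

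The relaxation of [4] is
$$\sum_j x_{ij}=\sum_j x_{ji}=1,\qquad i=0,\dots,n,\tag{1}$$
$$\sum_i (t_{ij}+p_{ij}x_{ij})\le\sum_i t_{ji},\qquad j\in V,\tag{2}$$
$$x_{ij}\ge0,\qquad e_ix_{ij}\le t_{ij}\le l_ix_{ij}\qquad\text{for all arcs }(i,j).\tag{3}$$
The objective is $\sum t_{ij}$. For the DMP without windows, [4] gives every customer the window $[0,C]$, where $C$ is a large constant such as $n\max p_{ij}$, and imposes equality in (2).

A *timed assignment* is a vector $z\ge0$, with an entry $z_{ijs}$ for each arc $(i,j)$ and each integer $s\in[e_i,l_i]$, whose projection
$$x_{ij}=\sum_s z_{ijs},\qquad t_{ij}=\sum_s s\,z_{ijs}\tag{4}$$
satisfies (1). It defines a random arrival time $\alpha_j$ and a random departure time $\beta_j$ for each $j\in V$ by
$$\Pr(\alpha_j=s)=\sum_i z_{i,j,s-p_{ij}},\qquad \Pr(\beta_j=s)=\sum_i z_{jis}.$$
We call $z$ *$\delta$-feasible* if
$$\Pr(\beta_j\le s)\le\Pr(\alpha_j\le s)+\delta,\qquad j\in V,\ s\in\mathbb Z.\tag{5}$$
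The *time-indexed relaxation* consists of the $0$-feasible timed assignments. We also apply these definitions to modified windows. *Widening by $\Delta$* replaces every window, including that of the depot, by $[e_i-\Delta,l_i+\Delta]$.

The first lemma explains what the tolerance means.

**Lemma 1** *Let $z$ be $\delta$-feasible. Then $z$ dominates a nonnegative combination of routes of total weight at least $1-n\delta$. If all travel times between customers are positive, the weighted number of visits of these routes to $j$ is at least $1-2n\delta(l_j-e_j+1)$.*

**Proof.** Let $[s_0,s_1]$ contain all arrival and departure times. Form a network with nodes $(j,s)$ for $j\in V$ and $s_0\le s\le s_1$, and split the depot into a source and a sink. Send $z_{ijs}$ along the corresponding travel arc. Send $\delta+\Pr(\alpha_j\le s)-\Pr(\beta_j\le s)\ge0$ from $(j,s)$ to $(j,s+1)$.

This is a flow with supply and demand 1 at the depot, supply $\delta$ at each $(j,s_0)$, and demand $\delta$ at each $(j,s_1)$. Decompose it into paths and cycles. The paths from depot to depot are routes and have weight at least $1-n\delta$. The other paths have weight at most $2n\delta$. If the travel times between customers are positive, there are no cycles, and a path leaves $j$ at most once at each time in its window. $\square$

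Next we place the inequalities of [4] in this setting. Let $F$ be a set of arcs with heads in $V$, put $P_F=\sum_{F}p_{ij}x_{ij}$, and let $\gamma\ge0$ be an integer. Consider
$$\sum_{(i,j)\in F}\Big(p_{ij}t_{ij}+\tfrac12p_{ij}^2x_{ij}\Big)\ge\big(\gamma+\tfrac12\big)P_F-\tfrac12\gamma(\gamma+1).\tag{6}$$
For $\gamma=\lfloor P_F\rfloor$ the right-hand side is at least $P_F^2/2$. Particular choices of $F$ therefore give the two quadratic families of [4, Section 3.1], as well as their linearizations between consecutive integers, which are the ones separated there.

Define the *load* $\rho_F(s)$ as the sum of the $z_{ijs'}$ with $(i,j)\in F$ and $s'\le s<s'+p_{ij}$. We write $\rho(s)$ when $F$ contains all arcs with heads in $V$. The following is the mean busy time argument from scheduling (cf. [8]).

**Lemma 2** *Every $0$-feasible timed assignment has $\rho\le1$. Every timed assignment with $\rho\le1$ satisfies all inequalities (6).*

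**Proof.** Counting departures and arrivals up to time $s$ gives
$$\rho(s)\le1+\sum_{j\in V}\big(\Pr(\beta_j\le s)-\Pr(\alpha_j\le s)\big),$$
which proves the first claim. We have $\sum_s\rho_F(s)=P_F$, and the left-hand side of (6) equals $\sum_s(s+\frac12)\rho_F(s)$. Hence (6) says that $\sum_{s\ge0}(s-\gamma)\rho_F(s)\ge-\gamma(\gamma+1)/2$. This follows from $0\le\rho_F\le1$. $\square$

Without windows, deleting the waiting times from the routes in Lemma 1 gives equality in (2) and does not increase $t$. So for the same $C$, the time-indexed bound is at least the bound of [4] with all inequalities (6). It can be much larger.

**Proposition 3** *For every $n\ge4$ there is an instance of the DMP, with symmetric travel times satisfying the triangle inequality, for which the following holds. With windows $[0,C]$, $C\ge n\max p_{ij}$, the time-indexed bound is at least $(n-1)/4$ times the bound given by (1)–(3), equality in (2), all inequalities (6), and all valid TSP inequalities.*

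**Proof.** Let $V=S\cup\{u\}$ with $|S|=m=n-1$, and let $D=m^2$. The distance is 0 between $0$ and $u$, it is 1 within $S$, and it is $D$ between $S$ and $\{0,u\}$.

In a $0$-feasible solution, consider the earliest departure from a node of $S$. By (5), some arrival at that node occurs no later, and it must come from $0$ or $u$. Hence no node of $S$ is left before time $D$, and the time-indexed bound is at least $m^3$.

Let $x$ be the average of the Hamiltonian cycles in which $u$ is the first or the last customer. For $i,j\in S$ choose departure times as follows.

| arc | value of $x$ | departure time |
|---|---|---|
| $(0,u),\ (u,0)$ | $1/2$ | $0$ |
| $(0,j)$ | $1/(2m)$ | $0$ |
| $(j,u)$ | $1/(2m)$ | $D$ |
| $(u,j)$ | $1/(2m)$ | $2D$ |
| $(j,0)$ | $1/(2m)$ | $3D+2m-2$ |
| $(i,j)$ | $1/m$ | uniform on $\{0,\dots,2m-3\}$ |

Both sides of (2) equal $D$ at $u$. At $j\in S$ both equal $2D/m+(m-1)(m-\frac12)/m$. The arcs within $S$ have load at most $1/2$, and so do the arcs of length $D$ with heads in $V$. Lemma 2 gives (6). The objective value is $3D+(m-1)(m-\frac12)\le4m^2$. $\square$

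## 3 Moment relaxations

The *relaxation of level $d$* consists of the timed assignments that satisfy
$$\mathbb E f(\alpha_j)\le\mathbb E f(\beta_j),\qquad j\in V,\tag{7}$$
for every polynomial $f$ of degree at most $d$ that is nondecreasing on $\{0,\dots,T\}$. These constraints involve only the $d+1$ numbers $\sum_s s^kz_{ijs}$, $0\le k\le d$, for each arc.

For $d=1$, constraint (7) is (2), and the pairs $(x_{ij},t_{ij})$ obtainable from (4) are those satisfying (3). Thus level 1 projects exactly onto (1)–(3). Every function on $\{0,\dots,T\}$ is a polynomial of degree at most $T$, so level $T$ is the time-indexed relaxation.

### 3.1 A sufficient number of moments

We will add a random shift with one fixed distribution to all departure times. Its distribution function is chosen to be almost a polynomial.

**Lemma 4** *Let $r\ge1$ and $1\le\Delta\le T$ be integers. There is a nondecreasing polynomial $\Phi$ of degree at most $16rT/\Delta$ such that*
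$$\Phi(u)+\Phi(-u)=1,\qquad\Phi(-2T)=0,\qquad\Phi(-\Delta)\le2^{1-2r}.$$

**Proof.** Put $\gamma=\Delta/(2T)$, and let $k$ be the least odd integer with $k\gamma\ge\pi$. Let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$. It is odd, and $|\mathrm{Ch}_k(v)|=|\sin(k\arcsin v)|$ on $[-1,1]$. Define
$$J(v)=\Big(\frac{\mathrm{Ch}_k(v)}{kv}\Big)^{2r},\qquad \Phi(u)=\int_{-1}^{u/(2T)}J\ \Big/\int_{-1}^{1}J .$$
Since $J$ is an even nonnegative polynomial, $\Phi$ is nondecreasing and satisfies the two equations. Its degree is $2r(k-1)+1\le(4\pi+3)rT/\Delta\le16rT/\Delta$.

For $|v|\le1/k$ we have $k|v|\le k\arcsin|v|\le\pi/2$, so $J(v)\ge(2/\pi)^{2r}$. Furthermore, $\int_\gamma^1J\le\int_\gamma^\infty(kv)^{-2r}dv\le\gamma(k\gamma)^{-2r}$. Hence
$$\Phi(-\Delta)\le\frac{\gamma(k\gamma)^{-2r}}{(2/k)(2/\pi)^{2r}}=\frac\pi4\Big(\frac{\pi}{2k\gamma}\Big)^{2r-1}\le2^{1-2r}.\qquad\square$$

**Theorem 5** *Let $1\le\Delta\le T$ be an integer, let $0<\delta<1$, and suppose that*
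$$d\ge16\,\frac T\Delta\,\big\lceil\log_4(4/\delta)\big\rceil .$$
*Then every solution of level $d$ has the same projection $(x,t)$ as a $\delta$-feasible timed assignment for the windows widened by $\Delta$.*

**Proof.** Take $\Phi$ from Lemma 4 with $r=\lceil\log_4(4/\delta)\rceil$, so that $\Phi(-\Delta)\le\delta/2$. Let $\xi$ be the random variable on $\{-\Delta,\dots,\Delta\}$ with $\Pr(\xi\le m)=\Phi(m+\frac12)$ for $-\Delta\le m<\Delta$. It is symmetric about 0, and
$$\big|\Pr(\xi\le m)-\Phi(m+\tfrac12)\big|\le\delta/2,\qquad -2T\le m<2T.\tag{8}$$

Given a solution $z$ of level $d$, put $z'_{ijs}=\sum_m\Pr(\xi=m)\,z_{i,j,s-m}$. This vector respects the widened windows. It has the same $x$, and it has the same $t$ because $\mathbb E\xi=0$. Its arrival and departure times are distributed as $\alpha_j+\xi$ and $\beta_j+\xi$, with $\xi$ independent of $\alpha_j$ and $\beta_j$.

Constraint (5) is trivial for $z'$ unless $-\Delta\le s<T+\Delta$. For such $s$, apply (8) twice and (7) once, with $f(u)=-\Phi(s+\frac12-u)$:
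$$\begin{aligned}\Pr(\beta_j+\xi\le s)&\le\mathbb E\,\Phi(s+\tfrac12-\beta_j)+\delta/2\\&\le\mathbb E\,\Phi(s+\tfrac12-\alpha_j)+\delta/2\ \le\ \Pr(\alpha_j+\xi\le s)+\delta.\qquad\square\end{aligned}$$

Since $(x,t)$ is unchanged, the objective value is preserved, and so is every further constraint on $x$ and $t$.

### 3.2 A necessary number of moments

Lemma 1 is useful only for $\delta<1/n$, which introduces a factor $\log n$. This factor cannot be avoided. A little flow can pass a customer at a forbidden time if it is mixed with much flow at permitted times, and $n$ customers together can let a whole unit through. The next lemma provides the mixture.

**Lemma 6** *Let $q\ge6$ be an integer, let $N$ be even, and let $1\le d\le(q/3)\log_3(N/2)$. Put $\Delta=d^2$ and $L=q\Delta$. There are nonnegative measures $\mu^+$ and $\mu^-$ on the integers $s$ with $3\Delta\le|s-L|\le L$, symmetric about $L$ and of total masses $N$ and $N-1$, such that*
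$$\sum_s\mu^+(s)f(s)=f(L)+\sum_s\mu^-(s)f(s)\tag{9}$$
*for every polynomial $f$ of degree at most $d$.*

**Proof.** We use two classical facts [14] about a polynomial $g$ of degree at most $m$ with $|g|\le1$ on $[-1,1]$. The first is Markov's inequality, $|g'|\le m^2$ on $[-1,1]$. The second is that $|g(v)|\le(|v|+\sqrt{v^2-1})^m$ for real $|v|\ge1$.

Translate $L$ to the origin, and let $I=\{s\in\mathbb Z:3\Delta\le|s|\le L\}$. Suppose that $f$ has degree at most $d$ and $|f|\le1$ on $I$. We claim that $|f(0)|\le N$. By passing to the even part of $f$, we may assume that $f$ is even.

Let $M$ be the maximum of $|f|$ on the real interval $[3\Delta,L]$. This interval has length at least $3d^2$, so Markov's inequality gives $|f'|\le2M/3$ on it. Each of its points is within $1/2$ of $I$. Hence $M\le1+M/3$, and so $M\le2$.

Put $\gamma=3/q\le1/2$. As a polynomial in $(s/L)^2$, the function $f$ has degree at most $d/2$ and is bounded by 2 on $[\gamma^2,1]$. Map this interval onto $[-1,1]$ and apply the second fact with $|v|=(1+\gamma^2)/(1-\gamma^2)$. This gives
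$$|f(0)|\le2\Big(\frac{1+\gamma}{1-\gamma}\Big)^{d/2}\le2\cdot3^{\gamma d}\le N,$$
where the middle inequality uses the convexity of $\ln\frac{1+\gamma}{1-\gamma}$ on $[0,\frac12]$.

By linear programming duality there is a signed measure $\nu$ on $I$ with $\sum_s|\nu(s)|\le N$ and $\sum_s\nu(s)f(s)=f(0)$ for all $f$ of degree at most $d$. Averaging with its reflection makes $\nu$ symmetric. Add one symmetric nonnegative measure on $I$ to both its positive and its negative part, so that the former has mass $N$. Taking $f=1$ shows that the latter has mass $N-1$. $\square$

**Theorem 7** *Let $q,N,d,\Delta$ be as in Lemma 6. There is an instance of the DMPTW, not satisfying the triangle inequality, with $n=3N+1$ and $T=5q\Delta$ such that:*

*(a) level $d$ has a solution whose $x$ is a convex combination of Hamiltonian cycles;*

*(b) after widening by $\Delta$, no route lies in the support of this $x$, and there is no $\delta$-feasible timed assignment for any $\delta<1/(2n)$.*

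**Proof.** Take three groups $V_1,V_2,V_3$ of $N$ customers each, and one more customer $\omega$ with window $[L,L]$. The customers of $V_1\cup V_3$ have window $[0,2L]$. Half of $V_2$ is *early*, with window $[0,L-3\Delta]$. The other half is *late*, with window $[L+3\Delta,2L]$.

The travel time is $L$ from the depot to $V_1$. It is 0 from $V_1$ to $V_2$, from $V_2$ to $V_3$, from $V_3$ to $V_1\cup\{\omega\}$, and into the depot. All other arcs have travel time $3L$. Thus $T=5L$ is a horizon.

(a) Let $x$ be the average of all Hamiltonian cycles of the form $0,V_1,V_2,V_3,\dots,V_1,V_2,V_3,\omega,0$. Its value is $1/N$ on each arc from $0$ to $V_1$, from $V_1$ to $V_2$, from $V_2$ to $V_3$, and from $V_3$ to $\omega$. It is $(N-1)/N^2$ on each arc from $V_3$ to $V_1$, and $x_{\omega0}=1$. Distribute the departure times as follows.

- On arcs into or out of an early customer, use the part of $\mu^+$ below $L$, normalized to mass 1. For a late customer use the part above $L$.
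- On arcs from $V_3$ to $V_1$, use $\mu^-/(N-1)$.
- Use time $L$ on arcs into or out of $\omega$, and time 0 on arcs out of the depot.

All windows are respected. At $\omega$ and in $V_2$, the arrival and departure distributions coincide. A customer of $V_1$ has arrival distribution $(\mathbf 1_L+\mu^-)/N$, where $\mathbf 1_L$ is the unit mass at $L$, and departure distribution $\mu^+/N$. In $V_3$ the two are interchanged. By (9), every constraint (7) holds with equality.

(b) After widening, all departure times lie in $[-\Delta,2L+\Delta]$. An arc of length $3L$ arrives after time $2L+\Delta$, so no route uses one. A route that visits $\omega$ must therefore first reach $V_2$, which happens at time $L-\Delta$ or later. The early windows have closed at $L-2\Delta$. The late ones open at $L+2\Delta$, after the window of $\omega$ has closed. Hence no route visits $\omega$. Since $x$ enters the depot only from $\omega$, no route lies in its support.

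Now let $z'$ be $\delta$-feasible, with projection $x'$. Constraint (5) at $s=2L+\Delta$ gives $x'_{\omega j}\le\delta$ for every customer $j\ne\omega$. Hence $x'_{\omega0}\ge1-n\delta$, and the other arcs into the depot carry at most $n\delta$. The routes of Lemma 1 all end in these other arcs. So $1-n\delta\le n\delta$, that is, $\delta\ge1/(2n)$. $\square$

With $\varepsilon=\Delta/T=1/(5q)$, Theorem 7 covers all $d\le\frac1{15\varepsilon}\log_3\frac{n-1}6$. For $\delta=n^{-2}$, Theorems 5 and 7 thus agree up to a constant factor, in $\varepsilon$ and $n$ simultaneously.

## 4 A compact formulation

Level $d$ involves few numbers per arc, but we have described their range through the variables $z_{ijs}$. Moreover, an error $\varepsilon T$ is too large when most customers are served long before the horizon. We address both points by using a logarithmic grid and replacing the sharp thresholds in (5) by splines.

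Fix an integer $r\ge3$. Let $B$ be the density and $G$ the distribution function of a sum of $r$ independent uniform variables on $[0,1]$. Let $H$ be the distribution function of a sum of $2r$ such variables. The B-spline $B$ is continuous and vanishes outside $(0,r)$. Since $B(u)$ is the probability that a sum of $r-1$ of the variables lies in $(u-1,u]$, we have $\sum_{k\in\mathbb Z}B(k-u)=1$ for every real $u$.

The next lemma says that, after two smoothings, the position of the grid hardly matters.

**Lemma 8** *For all real $u$ and $v$, each of the sums*
$$\sum_{k\in\mathbb Z}B(k-u)\,G(v-k)\qquad\text{and}\qquad\sum_{k\in\mathbb Z}B(v-k)\,G(k-u)$$
*differs from $H(v-u)$ by at most $8r(2/\pi)^{r-1}$.*

**Proof.** The substitution $(k,u,v)\to(-k,-v,-u)$ exchanges the two sums, so we treat the first.

Write $\operatorname{sinc}\zeta=\sin(\pi\zeta)/(\pi\zeta)$. The Fourier transform of $B$ has modulus $|\operatorname{sinc}\zeta|^r$. For fixed $w$, let $h_w(s)=B(s)B(w-s)$. Then $\hat h_w(0)=H'(w)$, and for an integer $m\neq0$,
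$$|\hat h_w(m)|\le\int|\operatorname{sinc}\zeta\,\operatorname{sinc}(m-\zeta)|^r\,d\zeta\le\Big(\frac2{\pi|m|}\Big)^{r-1}.$$
For the last step, note that one of $|\zeta|$ and $|m-\zeta|$ is at least $|m|/2$. So the product has modulus at most $2/(\pi|m|)$, while the integral of its modulus is at most 1 by the Cauchy–Schwarz inequality.

The function $h_w$ is continuous with compact support, and these coefficients are summable. Poisson summation therefore gives
$$\Big|\sum_kB(k-u)B(w+u-k)-H'(w)\Big|\le\sum_{m\ne0}|\hat h_w(m)|\le4(2/\pi)^{r-1}.$$
The left-hand side vanishes unless $0\le w\le2r$. Integrating over $w\le v-u$ proves the claim. $\square$

### 4.1 The problem with time windows

Fix rational numbers $0<\varepsilon\le1$ and $0<\delta\le1/2$, and a scale $\theta\in\{1,T\}$. Put $\eta=\delta/5$. Let $r\ge3$ be the least integer with $8r(2/\pi)^{r-1}\le\eta$, so that $r=O(\log(1/\delta))$. Define
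$$b=1+\frac{\varepsilon}{9r},\qquad\sigma(u)=\theta(b^u-1),\qquad\lambda(s)=\log_b(1+s/\theta).$$
The functions $\sigma$ and $\lambda$ are inverse to each other, and $b^{3r}\le e^{\varepsilon/3}\le1+\varepsilon/2$. With grid point $k$ we associate the integer time
$$\tau_k=\max\{0,\lceil\sigma(k-r)\rceil\}.$$

The *compact relaxation* has a variable $y_{ijk}\ge0$ for every arc $(i,j)$ and every integer $k$ with $\lambda(e_i)\le k\le\lambda(l_i)+r$. Note that $\tau_k\le l_i$ for these $k$. The constraints are (1) for $x_{ij}=\sum_ky_{ijk}$, together with
$$\sum_{i,k}G(g-k)\,y_{jik}\le\sum_{i,k}G\big(g-\lambda(\sigma(k)+p_{ij})\big)\,y_{ijk}+2\eta,\qquad j\in V,\ g\in\mathbb Z.\tag{10}$$
To obtain rational data, we allow each coefficient on the right to be rounded up by at most $\eta$.

For $g\le0$ the left-hand side of (10) is 0. Since $\lambda(\sigma(k)+p_{ij})\le\lambda(T)+r$, the right-hand side is at least 1 for $g\ge\lambda(T)+2r$. These rows are redundant and are omitted. The number of variables per arc and the number of rows per node are then
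$$O\big(\varepsilon^{-1}\log(1/\delta)\log(1+T/\theta)\big).\tag{11}$$

**Theorem 9** *(a) For every tour, the compact relaxation has a solution with the same $x$ in which $y_{ijk}>0$ implies $\tau_k\le t_i$.*

*(b) Every solution $y$ can be turned into a $\delta$-feasible timed assignment with the same $x$, for suitably extended deadlines. The mass $y_{ijk}$ is spread over integer departure times in*
$$[e_i,\ \tau_k+\varepsilon T]\ \text{ if }\theta=T,\qquad\qquad[e_i,\ (1+\varepsilon)\tau_k]\ \text{ if }\theta=1.$$
*In particular, the deadlines $l_i+\varepsilon T$ and $(1+\varepsilon)l_i$, respectively, suffice.*

**Proof.** (a) Put $u_i=\lambda(t_i)$. Let $y_{ijk}=B(k-u_i)$ on the arcs of the tour and $y_{ijk}=0$ elsewhere. This gives the required $x$. If $y_{ijk}>0$, then $u_i<k<u_i+r$. So $k$ is in the permitted range, and $\tau_k\le t_i\le\sigma(k)$.

Let $i$ precede the customer $j$ in the tour. Whenever $y_{ijk}>0$,
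$$\frac{\theta+\sigma(k)+p_{ij}}{\theta+\sigma(k)}\le\frac{\theta+t_i+p_{ij}}{\theta+t_i}\le\frac{\theta+t_j}{\theta+t_i}.$$
Hence $\lambda(\sigma(k)+p_{ij})\le k+u_j-u_i$. By Lemma 8, the sum on the right of (10) is at least
$$\sum_kB(k-u_i)\,G(g-u_j+u_i-k)\ge H(g-u_j)-\eta.$$
The left-hand side equals $\sum_kB(k-u_j)G(g-k)\le H(g-u_j)+\eta$. Thus (10) holds.

(b) With unrounded coefficients, $y$ satisfies (10) for all $g\in\mathbb Z$ with $3\eta$ in place of $2\eta$. Fix a real $w$, multiply row $g$ by $B(w-g)$, and sum over $g$. Lemma 8 and (1) give
$$\sum_{i,k}H(w-k)\,y_{jik}\le\sum_{i,k}H\big(w-\lambda(\sigma(k)+p_{ij})\big)\,y_{ijk}+\delta.\tag{12}$$

Let $W\in[0,2r]$ have the continuous distribution function $H$. Define
$$S_k=\lfloor\sigma(k+W)\rfloor,\qquad z_{ijs}=\sum_ky_{ijk}\Pr(S_k=s).$$
Constraint (5) is trivial for $s<0$, so let $s\ge0$ be an integer and put $w=\lambda(s+1)$. Then $\Pr(S_k\le s)=H(w-k)$, and the left-hand side of (12) is $\Pr(\beta_j\le s)$.

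Write $v=\lambda(\sigma(k)+p_{ij})$. Since $b^W\ge1$,
$$\sigma(v+W)=\sigma(k+W)+b^Wp_{ij}\ge\sigma(k+W)+p_{ij}.$$
As $p_{ij}$ is an integer, $S_k+p_{ij}\le\lfloor\sigma(v+W)\rfloor$. Hence $\Pr(S_k+p_{ij}\le s)\ge H(w-v)$. The sum on the right of (12) is therefore at most $\Pr(\alpha_j\le s)$, which proves (5).

It remains to locate $S_k$. We have $S_k\ge\lfloor\sigma(k)\rfloor\ge e_i$. Furthermore,
$$\theta+\sigma(k+W)\le b^{3r}\big(\theta+\sigma(k-r)\big)\le(1+\varepsilon/2)(\theta+\tau_k),$$
so $S_k-\tau_k\le\lfloor\varepsilon(\theta+\tau_k)/2\rfloor$. For $\theta=T$ this is at most $\varepsilon T$. For $\theta=1$ it is 0 if $\tau_k=0$, and at most $\varepsilon\tau_k$ otherwise. $\square$

By (a), the compact relaxation can be appended to the mixed integer model of [4] through the valid constraints $t_{ij}\ge\sum_k\tau_ky_{ijk}$. For $\theta=T$ and $\delta=n^{-2}$ it has $O(\varepsilon^{-1}\log n)$ variables per arc, matching the number of moments in Section 3.

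### 4.2 The problem without deadlines

Suppose now that there are release dates, possibly zero, but no deadlines. We allow a general objective: leaving $i$ for $j$ at time $s$ costs $c_{ij}(s)$, where $c_{ij}:\mathbb R_+\to\mathbb R_+$ is nondecreasing. The DMP has $c_{ij}(s)=s$. Weighted waiting time and weighted tardiness are also of this form.

Let $C\ge\max\{2,\ \max_ie_i+n\max p_{ij}\}$ be an integer. Some optimal tour waits only for release dates, so all its departure times are at most $C$. Raise each $e_j$ to the earliest departure time at $j$ in any tour. This is a shortest path computation, because every simple path from the depot extends to a tour. It removes no tour and can only increase the time-indexed bound.

Let $U\ge1$ be an integer upper bound on the numbers $c_{ij}(4C)$. Let $X$ be any convex set that contains the incidence vectors of all Hamiltonian cycles. For example, $X$ may be the whole space or the subtour elimination polytope. We compare the following values, each computed with the extra constraint $x\in X$.

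- $Z$ is the minimum of $\sum c_{ij}(\tau_k)y_{ijk}$ over the compact relaxation with customer windows $[e_i,C]$, $T=2C$, $\theta=1$, and $\delta=\varepsilon/(n(n+1)U)$.
- $Z_{TI}$ is the minimum of $\sum c_{ij}(s)z_{ijs}$ over the time-indexed relaxation with customer windows $[e_i,4C]$.
- $Z_{TI}^{\varepsilon}$ is the latter minimum with $c_{ij}(s/(1+\varepsilon))$ in place of $c_{ij}(s)$.

**Theorem 10** *Apart from the description of $X$, the program defining $Z$ has $O(\varepsilon^{-1}\log C\,\log(nU/\varepsilon))$ nonnegative variables per arc and as many rows per node. Its value is at most the cost of an optimal tour, and*
$$Z_{TI}^{\varepsilon}\le Z+\varepsilon.$$
*If all $c_{ij}$ are affine, as in the weighted DMP, then*
$$Z_{TI}\le(1+\varepsilon)(Z+\varepsilon).$$

**Proof.** The size follows from (11), and the validity of the bound from Theorem 9(a).

Let $y$ be feasible with objective value $Z(y)$. Theorem 9(b) gives a $\delta$-feasible $z$ with the same $x$ and
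$$\sum c_{ij}\big(s/(1+\varepsilon)\big)z_{ijs}\le Z(y).$$
It leaves the depot at time 0 and leaves customer $j$ within $[e_j,2C]$. All its arrivals occur by time $3C$. Hence $z$ can violate the exact constraint $\Pr(\beta_j\le s)\le\Pr(\alpha_j\le s)$ only for $e_j\le s<3C$, and then by at most $\delta$.

For each $j\in V$, take a tour that reaches $j$ by time $e_j$, stays there until time $3C$, and then visits the remaining customers without waiting. Its departure times are at most $4C$. Its timed assignment $z^j$ is $0$-feasible and has slack 1 in the constraints at $j$ for $e_j\le s<3C$. Consequently
$$z'=\frac1{1+n\delta}\Big(z+\delta\sum_{j\in V}z^j\Big)$$
is $0$-feasible, and its $x$ lies in $X$ by convexity. Each $z^j$ costs at most $(n+1)U$. Therefore
$$Z_{TI}^{\varepsilon}\le Z(y)+\delta n(n+1)U=Z(y)+\varepsilon.$$

Finally, a nonnegative affine function on $\mathbb R_+$ satisfies $c(s)\le(1+\varepsilon)\,c(s/(1+\varepsilon))$. In that case $Z_{TI}\le(1+\varepsilon)Z_{TI}^{\varepsilon}$. $\square$

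A longer horizon can only lower the time-indexed bound, so the theorem holds with any larger number in place of $4C$. For the DMP with $p_{0j}\ge1$ for all $j$ we have $Z_{TI}\ge1$, and hence $Z\ge(1-2\varepsilon)Z_{TI}$. By Lemma 2, this captures the strength of all inequalities (6), up to the same factor, without separating any of them.

## 5 Concluding remarks

Van Eijl's model is the first level of a hierarchy that ends in the time-indexed formulation. Level $\Theta(\varepsilon^{-1}\log n)$ is where it resolves time to within $\varepsilon T$, and smoothing yields linear programs of nearly quadratic size with a comparable guarantee. We have made no computational experiments. The constants in (11) are large, so the saving proved here is asymptotic.

Three questions remain open. The first is whether the factor $\log n$ is still needed when the travel times satisfy the triangle inequality. The second is whether a formulation of a different kind can be substantially smaller, since Theorem 7 concerns moments only. The third is whether nearly quadratic size suffices to approach the Picard–Queyranne bound, whose routes must make exactly $n$ visits. Smoothing does not preserve that condition.

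## References

[1] V. Ashvinkumar, *A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs*, arXiv:2610.18337, 2026.

[2] N. Boland, M. Hewitt, L. Marshall, M. Savelsbergh, The continuous-time service network design problem, *Oper. Res.* 65 (2017), 1303–1321.

[3] S. Dash, O. Günlük, A. Lodi, A. Tramontani, A time bucket formulation for the traveling salesman problem with time windows, *INFORMS J. Comput.* 24 (2012), 132–147.

[4] C.A. van Eijl, *A polyhedral approach to the delivery man problem*, Memorandum COSOR 95-19, Technische Universiteit Eindhoven, 1995.

[5] A. Eremenko, P. Yuditskii, Uniform approximation of sgn x by polynomials and entire functions, *J. Anal. Math.* 101 (2007), 313–324.

[6] L. Fleischer, M. Skutella, Quickest flows over time, *SIAM J. Comput.* 36 (2007), 1600–1630.

[7] K.R. Fox, B. Gavish, S.C. Graves, An n-constraint formulation of the (time-dependent) traveling salesman problem, *Oper. Res.* 28 (1980), 1018–1021.

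[8] M.X. Goemans, A supermodular relaxation for scheduling with release dates, in: *Integer Programming and Combinatorial Optimization*, LNCS 1084, Springer, Berlin, 1996, 288–300.

[9] L. Gouveia, S. Voß, A classification of formulations for the (time-dependent) traveling salesman problem, *European J. Oper. Res.* 83 (1995), 69–82.

[10] J.B. Lasserre, D. Henrion, C. Prieur, E. Trélat, Nonlinear optimal control via occupation measures and LMI-relaxations, *SIAM J. Control Optim.* 47 (2008), 1643–1666.

[11] A. Pessoa, E. Uchoa, M. Poggi de Aragão, R. Rodrigues, Exact algorithm over an arc-time-indexed formulation for parallel machine scheduling problems, *Math. Program. Comput.* 2 (2010), 259–290.

[12] J.-C. Picard, M. Queyranne, The time-dependent traveling salesman problem and its application to the tardiness problem in one-machine scheduling, *Oper. Res.* 26 (1978), 86–110.

[13] M. Queyranne, Structure of a simple scheduling polyhedron, *Math. Programming* 58 (1993), 263–285.

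[14] T.J. Rivlin, *Chebyshev polynomials*, second edition, Wiley, New York, 1990.

[15] I.J. Schoenberg, *Cardinal spline interpolation*, SIAM, Philadelphia, 1973.

[16] P.J. Schweitzer, A. Seidmann, Generalized polynomial approximations in Markovian decision processes, *J. Math. Anal. Appl.* 110 (1985), 568–582.
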